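\documentclass{article}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\medskip}
\newenvironment{proof2}[1]{\par\noindent{\bf Proof #1:\ }}{\hfill$\Box$\medskip}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\def\R{\mathbb{R}}
\def\cut{\mathrm{cut}}
\def\RCC{\mathrm{RCC}}
\def\res{\mathrm{res}}
\def\median{\mathrm{median}}
\def\sign{\mathrm{sign}}
\def\ones{\mathbf{1}}

\title{Tight Lower Bounds for $1$-Spectral Clustering\\ with Random and Spectral Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $1$-spectral clustering one computes a balanced graph cut by running a nonlinear inverse power method from the second eigenvector of the graph Laplacian and from many random vectors. The result is never worse than that of standard spectral clustering. We show that in the worst case it is better by at most a constant factor, even with $e^{cn}$ random restarts on $n$ vertices. Both methods approximate the ratio Cheeger cut within $\Theta(n)$ on weighted graphs and within $\Theta(n^{2/3})$ on simple unweighted graphs. The main reason is that random restarts can miss an almost disconnected cut with probability $1-e^{-cn}$. Used alone, $2^{\Theta(n)}$ of them are necessary for any finite approximation ratio, and $2^{\Theta(n)}$ suffice for the exact optimum. The failure is tied to the Euclidean ball in the inner problem: with the total variation ball, a single random start achieves the ratio $\sqrt{2n}$ with constant probability.
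\end{abstract}

\section{Introduction}
The linear inverse power method finds the smallest eigenvalue from almost every starting vector. Hein and B\"uhler \cite{HB10} extended the method to nonlinear eigenproblems and applied it to the graph $1$-Laplacian, whose second eigenvalue is the optimal ratio Cheeger cut. Their inverse power method (IPM) can end at the wrong eigenvector, and they offer two safeguards. One is to restart it from many random vectors. The other is to start it from the cut of standard spectral clustering, which by their Theorem 4.2 it never makes worse. In this paper we determine what these safeguards guarantee.

Our first result concerns random restarts. It is well known that the IPM and related total variation methods can miss the optimum. Local minima are studied in \cite{BLUB12}, the methods are compared numerically in \cite{CSZ15}, and \cite{SY24} points out that the output of the IPM need not be a discrete local optimum. We are not aware of an earlier bound on the number of restarts. One might expect a few to suffice at least when the graph has a nearly isolated part, since a random sign vector has a bias of order $\sqrt n$ on that part. We construct graphs on which the median step of the IPM cancels this bias \emph{exactly}, with probability $1-e^{-cn}$, after which the good cut is never found. The graphs consist essentially of two cliques and a path.

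Our second result concerns the complete method. Lower bounds for thresholding linear eigenvectors go back to Guattery and Miller \cite{GM98}, who obtained a factor $\Omega(n^{1/3})$ for the second eigenvector of bounded degree graphs. Recently, Gunluk and Oliveira \cite{GO26} showed that thresholding all eigenvectors can miss the optimal conductance by a factor $\Omega(n)$ on weighted graphs and $\Omega(n^{1/6})$ on simple unweighted graphs. Such results do not limit the IPM, which is free to leave the threshold cuts of its starting vector. We give graphs that defeat the spectral and the random initializations simultaneously, by factors $\Omega(n)$ and $\Omega(n^{2/3})$. Both orders are optimal. For the second one we prove a Cheeger inequality for simple graphs in which the maximum degree does not appear.

\section{Cheeger cuts and the inverse power method}\label{sec:results}

Let $G$ be a connected undirected graph with vertex set $V$, $|V|=n$, and weights $w_{ij}\ge0$. We call $G$ \emph{unweighted} if it is simple and all its edges have weight one. For $T\subseteq V$ and $x\in\R^V$ we write $x(T)=\sum_{i\in T}x_i$ and $\cut(T)=\sum_{i\in T,j\notin T}w_{ij}$. The ratio Cheeger cut and its optimal value are
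\[
\RCC(T)=\frac{\cut(T)}{\min\{|T|,|\overline T|\}},\qquad h=\min_{\emptyset\ne T\ne V}\RCC(T).
\]
For nonconstant $f$, let $h(f)$ be the smallest value of $\RCC$ on a nontrivial threshold set $\{f>t\}$. A median of $f$ is any $\mu$ such that both $\{f\ge\mu\}$ and $\{f\le\mu\}$ have at least $n/2$ elements. It minimizes $\norm{f-\mu\ones}_1$. Put
\[
R(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|,\qquad F(f)=\frac{R(f)}{\norm f_1}.
\]
If $f$ is nonconstant with median zero, then $h\le h(f)\le F(f)$ \cite[Lemmas 4.2 and 4.3]{HB10}.

\begin{algorithm}[htb]
\caption{The IPM for the graph $1$-Laplacian \cite[Algorithm 3]{HB10}}\label{alg:ipm}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} nonconstant $f^0$ with median zero
\FOR{$k=0,1,2,\dots$}
\STATE $\lambda^k=F(f^k)$
\STATE choose $v^k\in[-1,1]^V$ with $v^k(V)=0$ and $v^k_i=\sign(f^k_i)$ whenever $f^k_i\neq0$
\STATE let $x$ minimize $R(x)-\lambda^k\inner{x,v^k}$ subject to $\norm x_2\le1$; stop if the minimum is zero
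\STATE $f^{k+1}=x-\median(x)\ones$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is recalled in Algorithm \ref{alg:ipm}. Its output is the best threshold cut of the last iterate. If it stops, we repeat the last $f^k$ and $v^k$ forever. In \cite{HB10} the subgradient $v^k$ is constant on the zeros of $f^k$, but our results hold for every choice of subgradients and medians. The problem in line 5 is called the inner problem, and we assume that it is solved exactly.

A \emph{random start} is $f^0=z-\median(z)\ones$, where the $z_i$ are independent samples from a fixed atomless distribution with $\mathbb E e^{a|z_i|}<\infty$ for some $a>0$. Gaussian and uniform distributions are examples. Let $u$ be a second eigenvector of the standard graph Laplacian. The two \emph{spectral starts} used in \cite{HB10} are $u-\median(u)\ones$ and $\ones_C$, where $C$ is the smaller side of the best threshold cut of $u$. The scale of $f^0$ is irrelevant. Below, $c>0$ and $n_0$ depend only on the distribution of the $z_i$.

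\begin{theorem}\label{th:random}
Let $n\ge n_0$ be divisible by $6$.
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$ there is a weighted graph on $n$ vertices on which, with probability at least $1-e^{-cn}$, a random start yields $h(f^k)\ge\kappa h$ for all $k\ge2$.
\item[(b)] There is an unweighted graph on $n$ vertices on which this holds with $\kappa=cn$.
\end{enumerate}
Conversely, on every connected graph a random start yields, with probability at least $2^{-n}$, that $h(f^k)=h$ for all large $k$.
\end{theorem}

\begin{theorem}\label{th:full}
For infinitely many $n$ there are a weighted and an unweighted graph on $n$ vertices with the following properties, where $\kappa=n/16200$ for the weighted graph and $\kappa=n^{2/3}/3000$ for the unweighted one.
\begin{enumerate}
\item[(a)] The second Laplacian eigenvalue is simple, and both spectral starts yield $h(f^k)\ge\kappa h$ for all $k\ge0$.
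\item[(b)] With probability at least $1-e^{-cn}$, a random start yields $h(f^k)\ge\kappa h$ for all $k\geq 2$.
\end{enumerate}
Conversely, $h(u)\le nh$ on every connected graph, and $h(u)\le17n^{2/3}h$ if the graph is unweighted.
\end{theorem}

Since $\lambda^k$ does not increase, the start $\ones_C$ gives $h(f^k)\le h(u)$. A union bound therefore shows the following. If the IPM is run from both spectral starts and from up to $e^{cn/2}$ random starts, the best approximation ratio that it can guarantee with probability $1/2$ is $\Theta(n)$ on weighted graphs and $\Theta(n^{2/3})$ on unweighted graphs. These are also the ratios of standard spectral clustering.

\paragraph{Stopping rule and scope:} In \cite{HB10} a run ends once the relative decrease of $\lambda^k$ falls below a tolerance. In our random runs $\lambda^1/\lambda^0\to0$, so no tolerance up to $1/2$ ends them before $k=2$. We have not optimized any constant. We make no claim about the variants with an additional proximal term \cite{BLUB12,JSH13}.

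\section{The inner problem and sets of constant sign}\label{sec:inner}

Fix an iteration and write $\lambda=\lambda^k$ and $v=v^k$. Let $g$ be the unique minimizer of $R(x)+\frac12\norm{x-\lambda v}_2^2$. The first lemma collects standard facts from total variation denoising, see e.g.\ \cite{Cha05}.

\begin{lemma}\label{le:inner}
The IPM stops if $g=0$, and otherwise $g/\norm g_2$ is the unique solution of the inner problem. Moreover,
\begin{enumerate}
\item[(i)] $|g(T)-\lambda v(T)|\le\cut(T)$ for all $T\subseteq V$, and in particular $g(V)=0$;
\item[(ii)] $\cut(T)=\lambda v(T)-g(T)$ if $T=\{g\ge t\}$;
\item[(iii)] $\norm g_\infty\le\lambda$;
\item[(iv)] $\lambda^k-\lambda^{k+1}\ge\norm g_2/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The optimality condition $\lambda v-g\in\partial R(g)$ reads
\begin{equation}\label{eq:flow}
g_i=\lambda v_i-\sum_j\phi_{ij},\qquad \phi_{ij}=-\phi_{ji},\quad|\phi_{ij}|\le w_{ij},\quad\phi_{ij}=w_{ij}\ \text{ if }g_i>g_j .
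\end{equation}
It implies $R(x)-\lambda\inner{x,v}\ge-\inner{x,g}$ for all $x$, with equality on the ray through $g$. The first claim follows by Cauchy--Schwarz. Summing \eqref{eq:flow} over $T$ gives (i) and (ii). Applying (ii) to the set of maxima gives $g\le\lambda$, and reversing signs gives (iii). Finally, for $g\ne0$ and $f=g-\median(g)\ones$,
\[
\norm g_2^2=\lambda\inner{g,v}-R(g)=\lambda\inner{f,v}-R(f)\le(\lambda^k-\lambda^{k+1})\norm f_1 ,
\]
and (iv) follows from $\norm f_1\le\norm g_1\le\sqrt n\norm g_2$.
\end{proof}

From now on we scale the iterates so that $f^{k+1}=g-\mu\ones$, where $\mu$ is a median of $g$. The next lemma shows that a good set on which $v$ equals one can lose its sign only to a set that is at least as good. It also holds with all signs reversed.

\begin{lemma}\label{le:persist}
Let $v=1$ on a nonempty set $C$, put $\rho=\cut(C)/|C|$, and assume that $\cut(A)\ge\rho|A|$ for all $A\subseteq C$. Then $g\ge\lambda-\rho$ on $C$. If in addition $\lambda\ge\rho$ and $g\ne0$, then one of the following holds:
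\begin{enumerate}
\item[(a)] $f^{k+1}>0$ on $C$;
\item[(b)] $f^{k+1}<0$ on a nonempty set $T$ disjoint from $C$, where $|T|\le n/2$ and $\cut(T)\le\rho|T|$, and the last inequality is strict if $|T|<n/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $A=\{i\in C: g_i<\lambda-\rho\}$ is nonempty. Summing \eqref{eq:flow} over $A$ gives the contradiction
\[
\rho|A|<\lambda|A|-g(A)\le\sum_{i\in A,\,j\notin C}w_{ij}-\sum_{i\in A,\,j\in C\setminus A}w_{ij}=\cut(C)-\cut(C\setminus A)\le\rho|A| .
\]
Hence $g\ge\lambda-\rho$ on $C$, and (a) holds if $\mu<\lambda-\rho$.

Otherwise let $T=\{g<\lambda-\rho\}$. This set is disjoint from $C$, and $f^{k+1}<0$ on it, so $|T|\le n/2$. It is nonempty because $\lambda\geq\rho$, $g\ne0$ and $g(V)=0$. By Lemma \ref{le:inner}(ii) for $\overline T$,
\[
\cut(T)=-\lambda v(T)-g(\overline T)\le\lambda|T|-g(\overline T).
\]
Now $g(\overline T)\ge(\lambda-\rho)|\overline T|\ge(\lambda-\rho)|T|$, so $\cut(T)\le\rho|T|$. The inequality is strict if $\lambda>\rho$ and $|T|<n/2$. It is also strict if $\lambda=\rho$, since then $g(\overline T)=-g(T)>0$.
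\end{proof}

Let $\psi(v)$ be the minimum of $\cut(C)/|C|$ over all nonempty subsets $C$ of $\{v=1\}$ or of $\{v=-1\}$. This is the value obtained by applying the cut improvement method of Lang and Rao \cite{LR04} to both sets. Cell descent \cite{CSZ15} performs a similar minimization explicitly. The IPM does at least as well as $\psi(v^0)$ without such a step.

\begin{proposition}\label{pr:upper}
For every start, $\lambda^k-\psi(v^0)\le(1-n^{-1/2})^k\big(\lambda^0-\psi(v^0)\big)$.
\end{proposition}
\begin{proof}
Every threshold cut of $f^k$ has a side of size at most $n/2$ inside $\{f^k>0\}$ or $\{f^k<0\}$. Thus $\psi(v^k)\le h(f^k)\le\lambda^k$. Lemma \ref{le:persist}, applied to a set attaining $\psi(v^k)$, gives $\psi(v^{k+1})\le\psi(v^k)$. It also gives $\norm g_2\ge\lambda^k-\psi(v^k)\ge\lambda^k-\psi(v^0)$. Now use Lemma \ref{le:inner}(iv).
\end{proof}

\section{Lower bound 1: Random initializations}\label{sec:random}

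Throughout, $\delta=10^{-3}$, $n=6m$, $p=\lfloor\delta m\rfloor$, and $m$ is sufficiently large.

\begin{definition}\label{def:trap}
A \emph{trap graph} has a vertex partition $V=X_1\cup X_2\cup S$ with $|X_1|=|X_2|=m$ and $|S|=4m$. We fix $y\in X_1$, put $K_1=X_1\setminus\{y\}$ and $K_2=X_2$, and fix sets $A_j\subset K_j$ of size $p$. The edges are:
\begin{itemize}
\item unit weight cliques on $K_1$ and $K_2$, and unit edges from $y$ to all of $A_1$;
\item an unweighted graph $H$ on $S$ with maximum degree at most $d$ and at least $dm$ edges, where $1\le d\le\sqrt m$;
\item a matching between $A_1$ and $A_2$, not necessarily perfect, with weights at most one and total weight $\sigma$;
\item for $j=1,2$, one edge of weight $\eta\in(0,1]$ from some $a_j\in A_j$ to some $s_j\in S$.
\end{itemize}
With $\rho=(\sigma+\eta)/m$, we require $\sigma+\eta\le p$ and
\begin{equation}\label{eq:expansion}
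\cut_H(U)>\eta+\rho|U|\qquad\text{for all }U\subset S\text{ with }1\le|U|\le3m .
\end{equation}
\end{definition}

A trap graph is connected. We have $\RCC(X_j)=\rho$ and $h\le\RCC(X_1\cup X_2)=\eta/m$, so
\begin{equation}\label{eq:gap}
\rho/h>\sigma/\eta .
\end{equation}
We call iterate $k$ \emph{trapped} if $v^k=1$ on one of $X_1,X_2$ and $v^k=-1$ on the other. In this case $v^k(X_1\cup X_2)=0$, so the linear term of the inner problem gives no reward for the good cut.

A random start gets trapped as follows. The first iteration averages over each clique and hardly changes the other vertices. The median then lies between the two cliques and pushes them to opposite signs. The sizes $m-1$ and $m$ prevent a tie between the two averages. In the second iteration $y$ joins $K_1$, which makes the two sizes equal.

\subsection{Trapped iterates stay trapped}

\begin{lemma}\label{le:cuts}
In a trap graph, let $|T|\le3m$ and let $T$ be disjoint from $X_1$ or from $X_2$. Then $\cut(T)\ge\rho|T|$, with strict inequality if $T$ meets $S$.
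\end{lemma}
\begin{proof}
Write $T=A\cup U$ with $A\subseteq X_j$ and $U\subset S$. Every nontrivial partition of $X_j$ cuts at least $\min\{m-2,p\}=p\ge\rho m$ unit edges, and $\cut(X_j)=\rho m$. Hence $\cut(A)\ge\rho|A|$. If $U\ne\emptyset$, the weight between $A$ and $U$ is at most $\eta$, so \eqref{eq:expansion} gives $\cut(T)\ge\cut(A)+\cut_H(U)-\eta>\rho|T|$.
\end{proof}

\begin{lemma}\label{le:stay}
If iterate $k$ is trapped, then $h(f^k)\ge\rho$ and iterate $k+1$ is trapped.
\end{lemma}
\begin{proof}
Each of $\{f^k>0\}$ and $\{f^k<0\}$ has at most $3m$ elements and misses $X_1$ or $X_2$. Lemma \ref{le:cuts} therefore gives $\lambda^k\ge h(f^k)\ge\rho$. If the IPM does not stop, Lemma \ref{le:persist} applies to $C=X_1$ and to $C=X_2$, with the respective signs. Alternative (b) contradicts Lemma \ref{le:cuts}, because a set of size $3m$ meets $S$. So both sets keep their signs.
\end{proof}

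\subsection{A random start is trapped after two iterations}

For a random start, $v^0$ is almost surely $+1$ on the larger half of the entries and $-1$ on the smaller half. We call an edge \emph{mixed} if $v^0$ differs at its endpoints.

\begin{lemma}\label{le:typical}
In a trap graph, a random start has the following properties with probability at least $1-e^{-cn}$:
\begin{enumerate}
\item[(E1)] $|v^0(K_j)|\le\delta m$ for $j=1,2$;
\item[(E2)] $H$ has at least $dm/3$ mixed edges;
\item[(E3)] $\frac14\norm{f^0}_1\le\sum_{i\in K_1\cup K_2}|f^0_i|\le\frac25\norm{f^0}_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The law of $v^0$ is that of independent fair signs conditioned on having sum zero, an event of probability at least $1/(n+1)$. So it suffices to prove exponential bounds for (E1) and (E2) under independent signs. For (E1) this is Hoeffding's inequality. The number of mixed edges of $H$ has mean at least $dm/2$, and each of the $4m$ signs affects it by at most $d$. By the bounded differences inequality, (E2) fails with probability at most $e^{-m/72}$.

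For (E3), fix a compact interval $I$ with $\mathbb P(z_1\in I)\ge3/4$. Except with exponentially small probability, it contains all medians of $z$. The function $\varphi(t)=\mathbb E|z_1-t|$ is bounded away from zero on $I$. Both $\varphi$ and the averages $t\mapsto|B|^{-1}\sum_{i\in B}|z_i-t|$ are $1$-Lipschitz. Apply Chernoff's bound on a fixed finite net of $I$, for $B=V$ and $B=K_1\cup K_2$. Except with exponentially small probability, both averages are within one percent of $\varphi$ throughout $I$. As $|K_1\cup K_2|/n\to1/3$, (E3) follows.
\end{proof}

\begin{proposition}\label{pr:enter}
If (E1)--(E3) hold, then iterate $2$ is trapped.
\end{proposition}
\begin{proof}
Call the edges outside the two cliques \emph{light}. Their weight at a clique vertex is at most $3$, their weight at any vertex is at most $\delta m$, and their total weight is at most $2dm+p+\sigma+2\eta\le3dm$.

\emph{The size of $\lambda^0$.} Bounding $|f^0_i-f^0_j|$ by $|f^0_i|+|f^0_j|$ and using (E3) gives $\lambda^0\le(\frac25+\delta)m$. For a mixed edge this bound is an equality. By (E1), each clique vertex lies on at least $2m/5$ mixed clique edges. Using (E3) again, we get
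\begin{equation}\label{eq:lambda0}
m/10\le\lambda^0\le0.401\,m .
\end{equation}

\emph{In every iteration, $g$ is constant on each clique $K\in\{K_1,K_2\}$.} Otherwise the set $B$ of maxima of $g$ in $K$ is a proper subset of $K$. By \eqref{eq:flow}, the mean of $g$ on $B$ is at most $\lambda+3-|K\setminus B|$, and its mean on $K\setminus B$ is at least $-\lambda-3+|B|$. The first mean is the larger one, so $m-1\le|K|<2\lambda+6$. This contradicts $\lambda\le\lambda^0$ and \eqref{eq:lambda0}.

\emph{The first iteration.} Let $\gamma_j$ be the value of $g$ on $K_j$. We have $\cut(K_1)\le2\delta m$ and $\cut(K_2)\le\delta m$. Lemma \ref{le:inner}(i), (E1) and \eqref{eq:lambda0} give
\begin{equation}\label{eq:first}
|\gamma_j|\le2\delta\lambda^0,\qquad|g_i-\lambda^0v^0_i|\le\delta m\le10\delta\lambda^0\quad\text{for }i\in S\cup\{y\}.
\end{equation}
The integers $a=v^0(K_1)$ and $b=v^0(K_2)$ have different parities. Therefore
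\[
(m-1)\Big|\frac a{m-1}-\frac bm\Big|=\Big|a-b+\frac bm\Big|\ge1-\delta .
\]
By Lemma \ref{le:inner}(i), $(m-1)|\gamma_1-\gamma_2|\ge(1-\delta)\lambda^0-3\delta m>0$. Thus $\gamma_1\ne\gamma_2$.

By (E1), $|v^0(S\cup\{y\})|\le2\delta m$, so each sign occurs fewer than $3m$ times on $S\cup\{y\}$. By \eqref{eq:first}, the median of $g$ lies in the closed interval between $\gamma_1$ and $\gamma_2$. Consequently $v^1=v^0$ on $S\cup\{y\}$, and hence $|v^1(K_1)+v^1(K_2)|\le2\delta m$. Since $\gamma_1\ne\gamma_2$, the vector $f^1$ is a nonzero constant on at least one clique, and there $|v^1(K_j)|\ge m-1$. After reversing all signs if necessary, we obtain
\begin{equation}\label{eq:polar}
v^1(X_1)\ge(1-3\delta)m,\qquad v^1(X_2)\le-(1-3\delta)m .
\end{equation}

Next we estimate $\lambda^1$. By \eqref{eq:first} and Lemma \ref{le:inner}(iii),
\[
3m\lambda^0\le4m(1-12\delta)\lambda^0\le\norm{f^1}_1\le\norm g_1\le6m\lambda^0 .
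\]
Only light edges contribute to $R(f^1)$, so $R(f^1)\le6dm\lambda^0$. Each mixed edge of $H$ contributes at least $(2-20\delta)\lambda^0$, so (E2) gives $R(f^1)\ge dm\lambda^0/2$. Hence
\begin{equation}\label{eq:lambda1}
d/12\le\lambda^1\le2d .
\end{equation}

\emph{The second iteration.} Now $\lambda=\lambda^1$ and $v=v^1$, and $g$ is the corresponding minimizer. If $g_y$ differed from the value of $g$ on $K_1$, then \eqref{eq:flow} would give $|g_y|\ge p-\lambda>\lambda$, because $\lambda\le2\sqrt m$. This contradicts Lemma \ref{le:inner}(iii). So $g$ is constant on $X_1$ as well as on $X_2$. Put $t=(1-15\delta)\lambda$. Since $\rho\le\delta\le12\delta\lambda$, Lemma \ref{le:inner}(i) and \eqref{eq:polar} show that $g\ge t$ on $X_1$ and $g\le-t$ on $X_2$. It remains to prove that the median $\mu$ of $g$ satisfies $|\mu|<t$.

Suppose that $\mu\ge t$. Then $T=\{g\ge t\}$ has at least $n/2$ elements. Let $D=\sum_{i\in T}(1-v_i)\ge0$. By Lemma \ref{le:inner}(ii),
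\[
\cut(T)+\lambda D\le(\lambda-t)|T|\le90\,\delta\lambda m .
\]
Thus $D\le90\delta m$ and, by \eqref{eq:lambda1}, $\cut(T)\le180\delta dm$. Moreover,
\[
\sum_{i\notin T}(1+v_i)=n-|T|-v(T)\le|T|-v(T)=D .
\]
On $S$ we have $v=v^0\in\{\pm1\}$. Each vertex of $S$ in the symmetric difference of $T$ and $\{v^0=1\}$ contributes $2$ to one of these two sums of nonnegative terms. So there are at most $D$ such vertices. A mixed edge of $H$ is either cut by $T$ or incident to one of them. Hence the number of mixed edges of $H$ is at most
\[
\cut(T)+dD\le270\,\delta dm<dm/3,
\]
contrary to (E2). The case $\mu\le-t$ is symmetric.
\end{proof}

\subsection{Choice of the graph $H$}

Let $H(r,\ell)$ consist of a sequence of $2\ell$ layers of $r$ vertices each. Two distinct vertices are adjacent if they lie in the same layer or in consecutive layers. Thus $m=\ell r/2$ and $n=3\ell r$. We use two choices of parameters:
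\begin{itemize}
\item[(W)] $r=1$, so that $H$ is a path. The matching is one edge of weight $1/100$, and $\eta\le1/100$.
\item[(U)] $r$ is a multiple of $10$ and $\ell=54r^2$. The matching has $r^2/100$ unit edges, and $\eta=1$. The graph is unweighted.
\end{itemize}
In both cases $\eta\le\sigma=r^2/100$.

\begin{lemma}\label{le:layers}
For large $m$, both choices give trap graphs with $d=3r$.
\end{lemma}
\begin{proof}
The degrees of $H$ are below $3r\le\sqrt m$, it has at least $(2\ell-1)r^2\ge3rm$ edges, and $\sigma+\eta\le p$. It remains to check \eqref{eq:expansion}. If $U$ has $n_k$ vertices in the $k$-th layer of the sequence, then
\begin{equation}\label{eq:layercut}
\cut_H(U)\ge\sum_kn_k(r-n_k)+r\sum_k|n_k-n_{k+1}| ,
\end{equation}
because $a(r-b)+b(r-a)\ge r|a-b|$ for $a,b\in[0,r]$. Let $1\le|U|\le3m$. If all $n_k\le7r/8$, the first sum is at least $r|U|/8$. Otherwise the second term is at least $r^2/8$, since some $n_k$ is at most $3r/4$. In both cases $\cut_H(U)\ge r^2|U|/(24m)>2\rho|U|$. Also $\cut_H(U)\ge2\eta$, because $H$ is connected and, in case (U), every edge lies in a triangle. Averaging the two bounds gives \eqref{eq:expansion}.
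\end{proof}

\begin{proof2}{of Theorem \ref{th:random}}
Combine Lemma \ref{le:typical}, Proposition \ref{pr:enter}, Lemma \ref{le:stay} and \eqref{eq:gap}. In every trap graph, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:main}
h(f^k)\ge(\sigma/\eta)\,h\qquad\text{for all }k\ge2 .
\end{equation}
Neither $c$ nor the required size of $m$ depends on $H$, $\sigma$ or $\eta$. For (a), take (W) with $\eta=1/(100\kappa)$.

For (b), let $H$ be a $4$-regular graph with $\cut_H(U)\ge\beta\min\{|U|,4m-|U|\}$ for all $U$. Such graphs exist for all large $m$ and an absolute constant $\beta\in(0,1]$ \cite{Bol88}. Take $d=4$, $\eta=1$, and a matching of $\sigma=\lfloor\beta\delta m/2\rfloor$ unit edges. For $1\le|U|\le3m$ we have $\cut_H(U)\ge\beta|U|/3>2\rho|U|$. Also $\cut_H(U)\ge2$, since all cuts of $H$ are even. So this is a trap graph with $\sigma/\eta=\Omega(n)$.

For the converse, $v^0$ equals one on a uniformly random set of $\lfloor n/2\rfloor$ vertices. With probability at least $2^{-n}$ this set contains the smaller side of an optimal cut. Then $\psi(v^0)=h$, and Proposition \ref{pr:upper} gives $\lambda^k\to h$. Since $h\le h(f^k)\le\lambda^k$ and there are finitely many cuts, $h(f^k)=h$ for large $k$.
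\end{proof2}

\section{Lower bound 2: Spectral initializations}\label{sec:spectral}

We now arrange that the spectral starts are trapped from the outset. As in \cite{GM98}, we use a long path to attract the second eigenvector, and a reflection to separate even and odd eigenvectors.

Take (U), or take (W) with $\eta=54/\ell$. In both cases
\begin{equation}\label{eq:eta}
\eta\ell=54r^2 .
\end{equation}
Split $S$ in the middle into $S_1$ and $S_2$, number the layers of each half $1,\dots,\ell$ from the middle outwards, and put $V_j=X_j\cup S_j$. Fix a bijection $i\mapsto i'$ from $V_1$ to $V_2$ that maps $X_1$ to $X_2$, maps $A_1$ to $A_2$, and preserves layer numbers. Choose the matching edges of the form $\{a,a'\}$. Choose $s_1$ in the first layer of $S_1$, and let $a_2=a_1'$ and $s_2=s_1'$.

\subsection{The second eigenvector of the trap graph}

\begin{proposition}\label{pr:fiedler}
The second eigenvalue of the Laplacian $L$ of this graph is simple. Up to sign, its eigenvector $u$ is positive on $V_1$ and negative on $V_2$. The unique best threshold cut of $u$ is $(V_1,V_2)$.
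\end{proposition}
\begin{proof}
Add the missing unit edges at $y$, so that $X_1$ becomes a clique. Call the resulting graph $\tilde G$ and its Laplacian $\tilde L$. The reflection $i\leftrightarrow i'$ is an automorphism of $\tilde G$, so $\tilde L$ preserves even vectors and odd vectors.

\emph{Odd vectors.} On these, $\tilde L$ acts as the matrix $(\tilde L_{ij}-\tilde L_{ij'})_{i,j\in V_1}$. Its off-diagonal entries are zero within the first layer and equal to $\tilde L_{ij}\le0$ elsewhere, and it is irreducible. By the Perron--Frobenius theorem, its smallest eigenvalue $\nu$ is simple, with an odd eigenvector $u$ that is positive on $V_1$. By uniqueness and symmetry, $u$ is constant on $Y=X_1\setminus A_1$ and on each of the layers $2,\dots,\ell$. Let $\pi=0$ on $X_1$ and $\pi=k-1$ on layer $k$ of $S_1$. The Rayleigh quotient of the odd extension of $\pi$ gives
\begin{equation}\label{eq:odd}
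\nu\le\frac{(\ell-1)r^2}{r\sum_{k=0}^{\ell-1}k^2}=\frac{6r}{\ell(2\ell-1)} .
\end{equation}

\emph{Even vectors.} The Rayleigh quotient of an even vector orthogonal to $\ones$ is at least the second Laplacian eigenvalue $\nu_+$ of the induced graph $\tilde G[V_1]$. This graph has $M=3\ell r/2$ vertices. Let $\res$ denote effective resistance in it and $Q_+$ its Laplacian quadratic form. If $x(V_1)=0$, then
\[
\norm x_2^2=\frac1M\sum_{i<j}(x_i-x_j)^2\le\frac{Q_+(x)}M\sum_{i<j}\res(i,j).
\]
To send a unit flow between vertices in different layers, spread it evenly within the starting layer, pass it evenly from layer to layer, and collect it within the final layer. By Thomson's principle, $\res(i,j)\le2+|\pi_i-\pi_j|/r^2$ on $S_1$, a bound that also holds within a layer. Within $X_1$ resistances are at most one, and $\res(a_1,s_1)=1/\eta$. By the triangle inequality, $\res(i,j)\le4/\eta+|\pi_i-\pi_j|/r^2$ on all of $V_1$. Using \eqref{eq:eta} and \eqref{eq:odd},
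\begin{align*}
\frac1{\nu_+}&\le\frac{2M}\eta+\frac1{Mr^2}\sum_{k=1}^{\ell-1}kr(M-kr)\\
&=\frac{\ell^2}{18r}+\frac{5\ell^2-3\ell-2}{18r}<\frac{\ell(2\ell-1)}{6r}\le\frac1\nu .
\end{align*}
So $\nu$ is the second eigenvalue of $\tilde L$, and it is simple.

\emph{From $\tilde G$ to $G$.} The two graphs differ only in edges within $Y$. In both, the neighbors outside $Y$ of any vertex of $Y$ are exactly the vertices of $A_1$. Hence the space of vectors supported on $Y$ with sum zero is invariant under $L$ and $\tilde L$, and all eigenvalues there are at least $p>\nu$. Its orthogonal complement consists of the vectors that are constant on $Y$, and there $L=\tilde L$. This proves the first two claims.

\emph{Thresholding.} Normalize $\norm u_\infty=1$. By \eqref{eq:eta} and \eqref{eq:odd}, $\langle u,\tilde Lu\rangle\le\nu n\le18r^2/\ell=\eta/3$. A vertex $i$ in $X_1$ or in the first layer is joined to $i'$ in $\tilde G$ by a path of resistance at most $3+2/\eta\le5/\eta$. If $u_i=1$, this path alone would contribute at least $4\eta/5$ to $\langle u,\tilde Lu\rangle$. So the maximum of $u$ is attained in one of the layers $2,\dots,\ell$, and hence on that whole layer.

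Thus every set $T=\{u>t\}$ with $0\le t<1$ lies in $V_1$ and contains a whole layer. By \eqref{eq:layercut}, it cuts at least $r^2$ edges of $H$. If $T$ misses $X_1$, then $\RCC(T)\ge r^2/(2m)$. Otherwise $T$ either splits $X_1$ or cuts the whole matching. As $p\geq\sigma$, we then have $\RCC(T)\ge(r^2+\sigma)/|T|$. Since
\[
\RCC(V_1)=\frac{r^2+\sigma}{3m}<\frac{r^2}{2m},
\]
the set $V_1$ is the unique best one among these. For $t<0$ the same argument applies to $\{u\le t\}\subseteq V_2$.
\end{proof}

\subsection{Matching quality guarantee for standard spectral clustering}

An $O(n)$ approximation ratio is known for conductance \cite{KLLOT13,GO26}. We include a short proof for the ratio Cheeger cut, and then improve the bound for unweighted graphs.

\begin{proposition}\label{pr:cheeger}
Let $\nu$ be the second Laplacian eigenvalue of a connected graph, with eigenvector $u$. Then $h(u)\le n\nu/2$. If the graph is unweighted, then also $h(u)^3\le48^2\,n\nu^2$.
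\end{proposition}
\begin{proof}
Write $\theta=h(u)$ and $Q(x)=\inner{x,Lx}$. Subtracting a median from $u$ does not increase its Rayleigh quotient. So the positive or the negative part of the result is a nonzero vector $x\ge0$ with $Q(x)\le\nu\norm x_2^2$ and support of size $s\le n/2$. With $N(t)=|\{x>t\}|$, we have $\cut(\{x>t\})\ge\theta N(t)$ for all $t\ge0$.

Order the entries as $x_1\ge\dots\ge x_s>x_{s+1}=0$ and put $\Delta_j=x_j-x_{j+1}$. Then $Q(x)\ge\sum_j\cut(\{1,\dots,j\})\Delta_j^2\ge\theta\sum_jj\Delta_j^2$. By Cauchy--Schwarz,
\[
\norm x_2^2\le\Big(\sum_{i=1}^s\sum_{j=i}^s\frac1j\Big)\sum_{j=1}^sj\Delta_j^2=s\sum_{j=1}^sj\Delta_j^2 .
\]
Hence $\theta\le s\nu\le n\nu/2$.

Now let the graph be unweighted, so that $\theta\le n$. Put $\epsilon=\frac1{12}\sqrt{\theta/n}$ and $q=\frac{1+\epsilon}{1-\epsilon}$. Call an edge \emph{long} if $|x_i-x_j|\ge\epsilon(x_i+x_j)$. For $t>0$, let $\Lambda(t)$ be the number of long edges cut by $\{x>t\}$, and let $b(t)$ be the number of vertices with $t/q<x_i<qt$. Any other edge cut by $\{x>t\}$ joins two of these $b(t)$ vertices. As the graph is simple,
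\[
\theta N(t)\le\Lambda(t)+b(t)^2/4 .
\]
So $\theta N(t)\le2\Lambda(t)$ or $\theta N(t)\le b(t)^2/2$. In the second case we take the geometric mean with the bound $\theta N(t)\le\theta n/2$. In both cases
\[
\theta N(t)\le2\Lambda(t)+\tfrac12b(t)\sqrt{\theta n}.
\]
We integrate this against $2t\,dt$ on $(0,\infty)$. The integral of $N$ is $\norm x_2^2$. The integral of $\Lambda$ is the sum of $|x_i^2-x_j^2|$ over long edges, which is at most $Q(x)/\epsilon$. The integral of $b$ is $(q^2-q^{-2})\norm x_2^2$, and $q^2-q^{-2}=8\epsilon(1+\epsilon^2)/(1-\epsilon^2)^2\le12\epsilon$. Therefore
\[
\theta\le2\nu/\epsilon+6\epsilon\sqrt{\theta n}=24\nu\sqrt{n/\theta}+\theta/2 ,
\]
which is the second claim.
\end{proof}

\begin{proof2}{of Theorem \ref{th:full}}
Consider the two graphs of this section. By Proposition \ref{pr:fiedler} and the condition $v^0(V)=0$, both spectral starts have $v^0=\pm(\ones_{V_1}-\ones_{V_2})$. They are trapped, so Lemma \ref{le:stay} and \eqref{eq:gap} give (a) with $\kappa=\sigma/\eta$. Part (b) is \eqref{eq:main}. In case (W), $\sigma/\eta=\ell/5400=n/16200$. In case (U), $n=162r^3$ and $\sigma/\eta=r^2/100\ge n^{2/3}/3000$.

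For the converse, the centered indicator of an optimal cut shows that $\nu\le2h$. Proposition \ref{pr:cheeger} then gives $h(u)\le nh$. A connected unweighted graph has $h\ge2/n$, so $(h(u)/h)^3\le96^2n/h\le4608\,n^2\le17^3n^2$.
\end{proof2}

\section{The choice of the norm in the inner problem}

In \cite{HB10} the Euclidean ball is chosen for computational convenience, and indeed any norm ball gives descent. The choice nevertheless changes the worst-case quality of the result. If the constraint in line 5 is replaced by $R(x)\le1$, a descent step maximizes $\inner{x,v^k}$ over this set. This is the dual-norm power method of Laubmann, Friedrich and Tenbrinck \cite{LFT26}, who report cuts on a par with those of the IPM. On a bisection, one such step is the cut improvement step of Andersen and Lang \cite{AL08}. Their argument, applied to a random bisection, gives the following bound.

\begin{proposition}\label{pr:tv}
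With the constraint $R(x)\le1$, a random start on any connected graph yields $h(f^k)\le\sqrt{2n}\,h$ for all $k\ge1$ with probability at least $1/48$.
\end{proposition}
\begin{proof}
The iterate $f^{k+1}$ maximizes $\inner{x,v^k}/R(x)$, and $\inner{f^{k+1},v^k}\le\norm{f^{k+1}}_1$. Testing $x=f^k$ and $x=\pm\ones_C$ gives $\lambda^{k+1}\le\lambda^k$ and $\lambda^1\le\cut(C)/|v^0(C)|$.

Let $C$ be the smaller side of an optimal cut, $s=|C|$ and $Z=v^0(C)$. Then $Z$ is a sum of $s$ samples drawn without replacement, and $\mathbb EZ^2\ge s(n-s)/n\ge s/2$. The expectation of a convex function of such a sum is at most its value under sampling with replacement \cite[Theorem 4]{Hoe63}, so $\mathbb EZ^4\le3s^2$. By the Paley--Zygmund inequality, $Z^2\ge s/4$ with probability at least $1/48$. In that case $h(f^k)\le\lambda^1\le2\sqrt s\,h\le\sqrt{2n}\,h$.
\end{proof}

Thus a constant number of random starts with the total variation ball has a polynomially better guarantee than the original IPM with both spectral starts and $e^{cn/2}$ random ones, on weighted as well as unweighted graphs.

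\end{document}
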